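\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Separation Between Composite and Ridge Regularization\\ for Sparse-Plus-Smooth Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that splitting a signal into a sparse and a smooth component can achieve what no sum of convex penalties on filter responses can. The signal has length $N$, with $K$ random knots on average and a band-limited component of dimension $d$. We measure its low band and a random fraction $\rho$ of its other Fourier coefficients. If $K\gtrsim\log N$ and $d\lesssim N/\log N$, composite regularization recovers it with high probability from $d+O(K\log^4N)$ measurements. Once $Kd\gg N\log N$, every convex ridge regularizer fixed before the frequencies are drawn recovers it exactly with probability at most $\rho+o(1)$, whatever its filters, their number, and its potentials. The gap can be $N^{1/2+o(1)}$ measurements against order $N$, and it disappears when $Kd\ll N$. For nonconvex potentials that are locally Lipschitz outside a finite set, and for any non-injective forward operator, recovering almost every signal on a typical knot set takes a number of filters exponential in $Kd/N$. We also separate the composite and convex ridge models in worst-case denoising, for backgrounds with random frequencies and polynomially large signal-to-noise ratios.
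\end{abstract}

\section{Introduction}

A discrete linear inverse problem asks for a signal $c_0\in\R^N$, given $M<N$ measurements $y\approx Hc_0$. The usual answer is a solution of
\begin{equation}\label{eq:var}
\min_{c\in\R^N}\Big\{\tfrac12\|Hc-y\|_2^2+\cR(c)\Big\},
\end{equation}
where the regularizer $\cR$ encodes what is known about the signal. The better this encoding, the fewer measurements are needed. It is now common to fix an architecture for $\cR$ and to learn its parameters. We ask whether the architecture can be an obstacle that no choice of parameters removes.

\subsection{Composite and Non-Composite Models}

For a signal that is the sum of a sparse and a smooth part, the \emph{composite} model gives each part its own unknown and its own penalty:
\begin{equation}\label{eq:comp}
\min_{c_1,c_2\in\R^N}\Big\{\tfrac12\|H(c_1+c_2)-y\|_2^2+\lambda_1\|L_1c_1\|_1+\lambda_2\|L_2c_2\|_2^2\Big\}.
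\end{equation}
This model is studied in \cite{demol,gholami,lava}. Debarre, Aziznejad, and Unser \cite{dau} formulated it in the continuous domain and reduced it to this form with B-splines.

The more common \emph{non-composite} models apply all their penalties to the whole signal. Many of them are ridge regularizers,
\begin{equation}\label{eq:ridge}
\cR(c)=\sum_{i=1}^Q\psi_i(\ip{a_i}{c}),
\end{equation}
with filters $a_i\in\R^N$ and potentials $\psi_i:\R\to\R$. Examples are one-dimensional total variation, $\ell_1$ analysis in any frame, multi-parameter Tikhonov regularization, the elastic net \cite{zou}, fields of experts \cite{roth}, and learned convex or weakly convex ridge regularizers \cite{crr,wcrr}.

The authors of \cite{dau} argue that the two families behave very differently. In their experiment, the composite model reaches 21.46 dB, against 21.07 dB and 18.17 dB for its two penalties used alone. This leaves open whether a richer non-composite model could always catch up.

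\subsection{Our Contribution}

We show that ridge regularizers cannot always catch up. We consider discrete signals with $K$ random knots on average and a band-limited component of dimension $d$. The low band is measured, and each other frequency is measured with probability $\rho$. If $K\gtrsim\log N$ and $d\lesssim N/\log N$, the composite model needs only $d+O(K\log^4N)$ measurements (Proposition~\ref{prop:comp}). The performance of ridge regularizers is governed by
\begin{equation}\label{eq:kappa}
\kappa=Kd/N .
\end{equation}
\begin{enumerate}
\item If $\kappa\gg\log N$, a convex ridge regularizer that is fixed before the frequencies are drawn recovers the random signal exactly with probability at most $\rho+o(1)$ (Theorem~\ref{thm:convex}). This is our main result. It puts no bound on $Q$ and no condition on the potentials other than convexity.
\item If $\kappa\ll1$, a convex ridge regularizer matches the guarantee of the composite model (Proposition~\ref{prop:pilot}). The transition is therefore located up to a logarithmic factor.
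\item Allow nonconvex potentials, locally Lipschitz outside a finite set, and design them together with any non-injective $H$. For large $\kappa$, recovering almost every signal on a typical knot set then takes more than $e^{\kappa/10}$ filters (Theorem~\ref{thm:nonconvex}).
\item Let the background consist of $d$ random frequencies, with $\kappa\gtrsim\log^5N$ and $d+K\log^4N\lesssim N$. In unit white noise, over spikes-plus-background signals of norm at most $N^5$, the composite denoiser has worst-case risk $O(d+K\log N)$. Every convex ridge denoiser has worst-case risk at least $N-O(\sqrt N)$ (Theorem~\ref{thm:noise}).
\end{enumerate}

\subsection{Related Works}

The closest lower bounds are those of Oymak \emph{et al.}\ \cite{oymak}, revisited in \cite{kliesch}. They concern signals that have several structures at once, and show that a combination of given norms needs about as many measurements as the best of them. Our signals are sums of structured parts, and our bound holds for all filters and convex potentials.

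Elad, Milanfar, and Rubinstein \cite{elad} showed that analysis and synthesis priors differ. Unser and Ducotterd \cite{ud} observed that weighted $\ell_1$ analysis is not a universal architecture for norms. Such results compare regularizers as functions, and do not exclude that a different function recovers the same signals equally well. The same is true of depth separations for neural networks \cite{eldan}. The role of the filters that annihilate the signal comes from the cosparse model \cite{nam}.

Our upper bounds use standard tools: the restricted isometry property \cite{rv,fr}, the kernel argument of Donoho and Logan \cite{dl}, and the usual Lasso analysis, which \cite{lava} applies to composite models. The proof of Theorem~\ref{thm:nonconvex} uses the finite-difference argument for sums of ridge functions \cite{ds} and the method of partial derivatives \cite{nw} in the leading-monomial form of \cite{fs}. The main new step is Lemma~\ref{lem:key}.

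\subsection{Outline}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:comp} treats composite recovery, Section~\ref{sec:ridge} states the bounds for ridge regularizers, and Section~\ref{sec:noise} deals with denoising. The three theorems are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Signals are real vectors indexed by $\Z_N$, where $N\ge3$ is odd. We write $e_j$ for the canonical basis vectors, $x_A$ for $x$ set to zero outside $A$, and $\widehat x$ for the unitary discrete Fourier transform. A norm without subscript is Euclidean. The symbol $C$ denotes a large constant that may change between occurrences.

\subsection{Signal Model}

\subsubsection{Smooth Component}
For $\omega\in\{0,\dots,(N-1)/2\}$, let $P_\omega$ be the orthogonal projector onto the real sinusoids of frequency $2\pi\omega/N$. The smooth component lies in the space $\cV$ spanned by the \emph{low} frequencies $\omega\le\omega_0$, of dimension $d=2\omega_0+1<N$. The matrix $L_2$ is any matrix with null space $\cV$. We denote by $P$ the orthogonal projector onto $\cV^\perp$.

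By the Vandermonde determinant, $\cV$ interpolates arbitrary values at any $d$ sites. Hence,
\begin{equation}\label{eq:taps}
\text{every nonzero $a\in\cV^\perp$ has more than $d$ nonzero entries.}
\end{equation}

\subsubsection{Sparse Component}
Let $L_1$ be an invertible real circulant matrix. The sparse component is $L_1^{-1}w$, where the innovation $w$ is supported on a knot set $S$. The identity gives spikes. Periodic finite differences, with the response at frequency zero changed to $1$, give signals with jumps at the knots.

Each site belongs to $S$ independently with probability $p=K/N\in(0,1)$, so that $\kappa=pd$. The composite signals with knot set $S$ are the vectors $L_1^{-1}x$ with $x$ in
\[
\cT_S=\{w+v:\ \operatorname{supp}w\subset S,\ v\in\cV\}.
\]
By \eqref{eq:taps}, every fixed $a\ne0$ satisfies
\begin{equation}\label{eq:miss}
\Prob(a\perp\cT_S)\le e^{-pd}.
\end{equation}

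\begin{definition}[Random composite signal]\label{def:signal}
Given $S$, let $w$ have independent standard Gaussian entries on $S$ and vanish elsewhere. Let $v$ be independent of $(S,w)$, with any probability density on $\cV$. The random composite signal is $L_1^{-1}x$, where $x=v+Pw$.
\end{definition}

Thus $v$ is the low band of $x$, and $x-w\in\cV$. Given $S$, the vector $x$ has a density on $\cT_S$.

\subsection{Forward Operator}

Let $\Omega$ contain each frequency $\omega>\omega_0$ with probability $\rho$, independently of the others and of the signal. The operator $H_\Omega$ returns the cosine and sine coefficients at the low frequencies and at those of $\Omega$. On average, it makes $d+\rho(N-d)$ measurements.

We use the following result \cite[Theorem 12.31]{fr}. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\Z_N$, and set $(\Phi h)_l=\sqrt{N/m}\,\widehat h(\xi_l)$. There is an absolute constant $C_0$ such that, if $m\ge C_0t\log^4N$, then with probability at least $1-1/N$,
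\begin{equation}\label{eq:rip}
\tfrac12\|h\|^2\le\|\Phi h\|^2\le\tfrac32\|h\|^2\quad\text{for all $t$-sparse $h$.}
\end{equation}
Sorting the entries of an arbitrary $h$ by magnitude and grouping them in blocks of size $t$ then gives
\begin{equation}\label{eq:rip2}
\tfrac12\|h\|-2t^{-1/2}\|h\|_1\le\|\Phi h\|\le2\|h\|+2t^{-1/2}\|h\|_1 .
\end{equation}

\subsection{Regularizers}

\begin{definition}[Ridge regularizer]
A ridge regularizer is a function of the form \eqref{eq:ridge} with $Q$ finite. We call it convex if every $\psi_i$ is convex. It \emph{recovers} $c_0$ from $H$ if $c_0$ is its unique minimizer on $\{c:Hc=Hc_0\}$.
\end{definition}

The change of variable $x=L_1c$ preserves $\cV$ and $\ker H_\Omega$. It turns a ridge regularizer into another one with the same potentials. We therefore take $L_1=I$ in all proofs.

\section{Recovery with the Composite Model}\label{sec:comp}

The noiseless form of \eqref{eq:comp}, which corresponds to $\lambda_1\to0$ with $\lambda_2$ fixed, is
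\begin{equation}\label{eq:comp0}
\min_{c_1,c_2}\|L_1c_1\|_1\quad\text{subject to}\quad L_2c_2=0,\quad H_\Omega(c_1+c_2)=y .
\end{equation}

\begin{proposition}[Composite recovery]\label{prop:comp}
There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:regime}
K\ge C\log N,\qquad d\le\frac{N}{C\log N},\qquad\rho N\ge CK\log^4N,
\end{equation}
then the following holds with probability at least $1-4/N$ over $(S,\Omega)$. For every composite signal with knot set $S$, its pair of components is the unique solution of \eqref{eq:comp0}.
\end{proposition}

\begin{proof}
We have $|S|\le2K$, except with probability $1/N$.

Draw a Poisson number, with mean $\rho N/2$, of uniform elements of $\Z_N$. The pairs $\{\pm\omega\}$ with $\omega>\omega_0$ are hit independently with probability $1-e^{-\rho}\le\rho$. We can thus couple the draws with $\Omega$ so that all of them are measured. Except with probability $2/N$, there are at least $\rho N/4$ draws and \eqref{eq:rip2} holds with $t\ge12800K$. Every $g\in\ker H_\Omega$ then satisfies
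\[
\|g_S\|_1\le\sqrt{2K}\,\|g\|\le4\sqrt{2K/t}\,\|g\|_1\le\|g\|_1/20 .
\]

Let $f_m$ be the Fej\'er kernel with frequency response $(1-|\omega|/m)_+$, and let $b=2f_{2\omega_0+2}-f_{\omega_0+1}$. The response of $b$ equals $1$ on the low band. Moreover, $\|b\|_1\le3$ and $\|b\|_\infty\le4d/N$. For each $j$, the sum $\sum_{i\in S}|b[i-j]|$ has mean at most $3p\le1/30$. By Chernoff's bound, it exceeds $1/5$ with probability at most $2^{-N/(20d)}\le N^{-2}$. Except with probability $1/N$, we therefore have $\|(b*h)_S\|_1\le\|h\|_1/5$ for all $h$.

Let $(w,v)$ be the true pair and let $(w+h,v')$ be feasible. The spectrum of $h$ vanishes on $\Omega$, so $g=h-b*h$ lies in $\ker H_\Omega$. Since $\|g\|_1\le4\|h\|_1$,
\[
\|h_S\|_1\le\|g_S\|_1+\|(b*h)_S\|_1\le\tfrac25\|h\|_1 .
\]
It follows that $\|w+h\|_1\ge\|w\|_1+\|h\|_1/5$. A minimizer has $h=0$, and the low-band measurements then give $v'=v$.
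\end{proof}

\section{Comparison with Non-Composite Models}\label{sec:ridge}

\subsection{Convex Potentials}

Our main result is Theorem~\ref{thm:convex}, which is proved in Appendix~\ref{app:convex}.

\begin{theorem}[Barrier for convex ridge regularizers]\label{thm:convex}
For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ such that the following holds whenever $Kd\ge C_\varepsilon N\log N$. For every $\rho\in[0,1]$ and every convex ridge regularizer $\cR$, the random composite signal $c_0$ satisfies
\[
\Prob(\cR\text{ recovers }c_0\text{ from }H_\Omega)\le\rho+\varepsilon .
\]
\end{theorem}

The regularizer may depend on the laws of the signal and of $\Omega$, but not on their realizations. In particular, it may be trained on any amount of independent data.

For an illustration, take $K$ and $d$ of order $\sqrt N\log N$. The composite model succeeds with $O(\sqrt N\log^5N)$ measurements. With $o(N)$ measurements, the success probability of the best convex ridge regularizer tends to zero. To succeed 99\% of the time, it asymptotically needs at least 99\% of all Fourier coefficients.

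The mechanism is the following. At a generic signal of $\cT_S$, only the filters orthogonal to $\cT_S$ can make $\cR$ nondifferentiable. A large filter bank may contain such filters for every $S$. By \eqref{eq:miss}, however, each of them serves only a tiny fraction of the knot sets, and convexity prevents its potential from flattening out on the others. The filters meant for the other knot sets create a slope that those meant for $S$ cannot balance.

\subsection{Location of the Transition}

\begin{proposition}[No gap for small $\kappa$]\label{prop:pilot}
Assume \eqref{eq:regime}. There is a convex ridge regularizer with $N$ filters that, with probability at least $1-\kappa-4/N$, recovers from $H_\Omega$ every composite signal with knot set $S$.
\end{proposition}

\begin{proof}
Fix a set $A$ of $d$ sites, let $I_Ax\in\cV$ interpolate $x$ on $A$, and set $\cR(x)=\|x-I_Ax\|_1$. With probability at least $1-\kappa$, the set $S$ avoids $A$. Then $I_A(w+v)=v$ for every true pair $(w,v)$. Each $z$ that fits the data gives a feasible pair $(z-I_Az,I_Az)$ of \eqref{eq:comp0} with cost $\cR(z)$. The claim follows from Proposition~\ref{prop:comp}.
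\end{proof}

\subsection{Nonconvex Potentials}

One may try to escape Theorem~\ref{thm:convex} by giving up convexity, or by adapting the regularizer to the forward operator. The next result, proved in Appendix~\ref{app:nonconvex}, shows that a guarantee like Proposition~\ref{prop:comp} then requires a number of filters exponential in $\kappa$.

\begin{theorem}[Barrier for general potentials]\label{thm:nonconvex}
Let $H$ be any matrix with $N$ columns and a nontrivial null space. Let $\cR$ be a ridge regularizer with $Q\le e^{\kappa/10}$ filters, each potential being locally Lipschitz outside a finite set. The probability over $S$ that $\cR$ recovers from $H$ Lebesgue-almost every signal of $L_1^{-1}\cT_S$ is at most $3e^{-\kappa/30}$.
\end{theorem}

This covers spline and Student potentials, the powers $|t|^q$ with $0<q<1$, and the $\ell_0$ penalty. For $K$ and $d$ of order $N^{2/3}$, the composite model uses $O(N^{2/3}\log^4N)$ measurements. To give the same guarantee with even $N-1$ measurements, such a ridge regularizer needs a number of filters exponential in $N^{1/3}$.

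\section{Denoising}\label{sec:noise}

Theorems~\ref{thm:convex} and~\ref{thm:nonconvex} concern exact recovery. They do not exclude accurate approximations, since a short filter can nearly annihilate a low band. When the frequencies of the background are scattered, this is no longer possible, and the separation appears at a finite signal-to-noise ratio.

In this section and in Appendix~\ref{app:noise}, we take $L_1=I$ and let $\cV$ be the span of the real sinusoids at $d$ independent uniform frequencies $\xi_1,\dots,\xi_d\in\Z_N$. We observe $y=x+g$, where $g$ is standard Gaussian and $x$ belongs to
\[
\cX=\{w+v:\ |\operatorname{supp}w|\le2K,\ v\in\cV,\ \|w+v\|\le N^5\}.
\]
The worst-case risk of a denoiser $u$ is $\sup_{x\in\cX}\E\|u(x+g)-x\|^2$. Returning $y$ unchanged has risk $N$.

\begin{theorem}[Separation in denoising]\label{thm:noise}
There is an absolute constant $C$ such that, if $Kd\ge CN\log^5N$ and $d+K\log^4N\le N/C$, then both statements below hold with probability at least $1-1/N$ over $\cV$.
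\begin{itemize}
\item The composite denoiser, which minimizes $\frac12\|y-w-v\|^2+6\sqrt{\log N}\,\|w\|_1$ over $\R^N\times\cV$ and returns $w+v$, has worst-case risk at most $C(d+K\log N)$.
\item For every convex ridge regularizer, including those that depend on $\cV$, the denoiser \eqref{eq:var} with $H=I$ has worst-case risk at least $N-C\sqrt N$.
\end{itemize}
\end{theorem}

\section{Conclusion}

For sparse-plus-band-limited signals with $Kd\gg N\log N$, the second unknown of the composite model cannot be traded for more filters or better convex potentials. For $Kd\ll N$ it can. The latter regime includes a fixed continuous-domain signal on an ever finer grid, so the separation concerns signals whose complexity grows with their length. We have not optimized the constants or the amplitude $N^5$. Whether a comparable gap holds at moderate signal-to-noise ratios, or for potentials of several variables, remains open.

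\appendix

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\textbf{Preliminaries}

Give the sites independent labels $U_j$, uniform on $[0,1]$, and realize the knot set as $S=\{j:U_j\le p\}$. Given the labels, let $w$ and $w'$ be independent standard Gaussian vectors on $S$. Since $N\ge K\ge\kappa\ge C_\varepsilon\log N$, we may assume that $N$ is large.

To a finite family of filters $g_i\in\cV^\perp$, we associate the seminorm and the convexity defect
\[
G(u)=\sum_i|\ip{g_i}{u}|,\qquad\Delta_G(u,u')=G(u)+G(u')-G(u+u').
\]
Let $G_A$ be the seminorm of the subfamily that vanishes on the set $A$. Each filter contributes a nonnegative term to the defect, so $\Delta_G\ge\Delta_{G_A}\ge0$.

The key lemma states that, outside a small set of sites, the filters that miss $S$ are negligible against the defect. It is uniform in the number and the sizes of the filters.

\begin{lemma}\label{lem:key}
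For every $\delta\in(0,1)$, there are constants $C_1,C_2$ such that the following holds if $\kappa\ge C_2\log N$. For every $G$ as above, there is a set $B$, determined by the labels, with $|B|\le\min(d,C_1/p)$ and
\begin{equation}\label{eq:key}
\Prob\Big(N^3\sum_{j\notin B}G_S(e_j)\le\Delta_G(w,w')\Big)\ge1-\delta .
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $J$ with $0.99^J\le\delta/4$, and then $\gamma\in(0,1/16]$ with $57J\gamma^{1/4}\le\delta/4$. For $0\le r\le J$, set
\[
A_r=\{j:U_j\le p\gamma^r\},\qquad G_r=G_{S\setminus A_r},\qquad
\mu_r=\E[G_r(w)\mid U]=\sqrt{2/\pi}\sum_{g_i\text{ in }G_r}\|(g_i)_{A_r}\| .
\]
The sequence $\mu_r$ is nonincreasing.

\emph{Step 1: the defect is at least $\mu_J/14$.} For $r<J$, let $\nu_r=\E[G_r(w_{A_{r+1}})\mid U]$. Given $S$ and $A_r$, each site of $A_r$ lies in $A_{r+1}$ with probability $\gamma$. Jensen's inequality gives $\E[\nu_r\mid S,A_r]\le\sqrt\gamma\,\mu_r$. Hence, except with probability $J\gamma^{1/4}$, we have $\nu_r\le\gamma^{1/4}\mu_r$ for all $r<J$. Fix such labels. We may assume that $\mu_J>0$.

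Let $t_r,t_r'$ be the restrictions of $w,w'$ to $A_r\setminus A_{r+1}$, and set
\[
m_r=\E\,G_r(t_r)\ge\mu_r-\nu_r\ge\mu_r/2 .
\]
The nonnegative variables $X_r=\Delta_{G_r}(t_r,t'_r)$ are independent. Because $t_r+t'_r$ has the law of $\sqrt2\,t_r$, we have $\E X_r=(2-\sqrt2)m_r$. Minkowski's inequality gives $(\E X_r^2)^{1/2}\le2\sqrt{\pi/2}\,m_r$. By the Paley--Zygmund inequality,
\[
\Prob(X_r\ge\mu_r/7)\ge\Prob(X_r\ge\E X_r/2)\ge\frac{(2-\sqrt2)^2}{8\pi}\ge0.01 .
\]
The filters of $G_r$ vanish on $S\setminus A_r$, so the triangle inequality gives
\[
\Delta_G(w,w')\ge\Delta_{G_r}(w,w')\ge X_r-\big(2G_r(w_{A_{r+1}})+2G_r(w'_{A_{r+1}})\big).
\]
The term in parentheses has mean $4\nu_r$. It exceeds $\mu_r/14$ with probability at most $56\gamma^{1/4}$. Altogether, $\Delta_G(w,w')\ge\mu_J/14$, except with probability $0.99^J+57J\gamma^{1/4}\le\delta/2$.

\emph{Step 2: the filters that miss $S$ are small against $\mu_J$.} We now condition only on $S\setminus A_J$, which determines $G_J$. The other sites belong to $A_J$ independently, each with probability at least $q=p\gamma^J$. If $G_J=0$, we take $B=\emptyset$, and the inequality in \eqref{eq:key} is trivial.

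Otherwise, \eqref{eq:taps} shows that $G_J(e_j)>0$ for more than $d$ sites $j$. None of them is in $S\setminus A_J$. Let $B$ consist of the $\lceil q^{-1}\log(4/\delta)\rceil$ sites with the largest values of $G_J(e_j)$. This number is at most $C_1/p=C_1d/\kappa\le d$ for suitable $C_1$ and $C_2$. Let $\ell=\min_{j\in B}G_J(e_j)$.

Except with probability $\delta/4$, the set $A_J$ meets $B$, and then $\mu_J\ge\sqrt{2/\pi}\,\ell$. By \eqref{eq:taps}, each nonzero filter of $G_J$ vanishes on $A_J$ with probability at most $e^{-qd}$. The sum $\sum_{j\notin B}G_S(e_j)$ therefore has conditional mean at most $N\ell e^{-\kappa\gamma^J}$. For $C_2$ large, this mean is at most $\delta\ell/(72N^3)$. Except with probability $\delta/4$, the sum is thus at most $\ell/(18N^3)$. Since $\sqrt{2/\pi}/14>1/18$, the two steps give \eqref{eq:key}.
\end{proof}

We may assume that $\rho\le1-\varepsilon$, and we set $\delta=\varepsilon^2/16$. Let $\beta_i=\psi_i'(0^+)-\psi_i'(0^-)\ge0$. From now on, $G$ is the seminorm of the filters $\beta_ia_i$ with $a_i\perp\cV$, the set $B$ is given by Lemma~\ref{lem:key}, and
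\[
\phi=\sum_{j\notin B}G_S(e_j).
\]

Let $x=v+Pw$, with $v$ independent of $(U,w,w')$. Almost surely, $\psi_i$ is differentiable at $\ip{a_i}{x}$ for every $a_i\not\perp\cT_S$. The difference $z$ of two subgradients of $\cR$ at $x$ is then a combination of the filters $a_i\perp\cT_S$, with coefficients of modulus at most $\beta_i$. Consequently,
\begin{equation}\label{eq:diff}
z\perp\cV,\qquad\|z_{B^c}\|\le\|z_{B^c}\|_1\le\phi .
\end{equation}
We call $x$ \emph{flat} if some $\eta\in\partial\cR(x)$ satisfies $\|P\eta\|\le N\phi$. We call it \emph{degenerate} if $\cR$ is affine on a neighborhood of $x$ in $x+\cV^\perp$.

\medskip\noindent\textbf{Signals That Are Not Flat}

Fix the labels and a signal $x$ that satisfies \eqref{eq:diff} and is not flat. Let $\alpha$ be the probability over $\Omega$ that $x$ is recovered. We show that $\alpha\le\rho+N^{-1/2}$.

Let $\Omega'$ be an independent copy of $\Omega$. Let $\Pi$ be the sum of the $P_\omega$ over all $\omega\notin\Omega\cup\Omega'$, low frequencies included. The $B\times B$ block of $\Pi$ is a sum of independent positive-semidefinite matrices. Each has norm at most its trace, which is at most $2|B|/N\le2C_1/K$. The mean of the sum is at least $\varepsilon^2I$.

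For summands of norm at most $L$ whose sum has mean at least $\mu I$, the matrix Chernoff bound \cite[Theorem 1.1]{tropp} shows that the least eigenvalue is below $\mu/2$ with probability at most $|B|e^{-\mu/(8L)}$. For $C_\varepsilon$ large, we thus have, except with probability $1/N$,
\begin{equation}\label{eq:up}
\|\Pi u\|^2\ge\tfrac12\varepsilon^2\|u\|^2\quad\text{for all $u$ supported on $B$.}
\end{equation}

For each $\Omega$ that recovers $x$, optimality provides a subgradient $\eta_\Omega\in\partial\cR(x)$ orthogonal to $\ker H_\Omega$. Since $x$ is not flat, we can choose a frequency $\omega(\Omega)>\omega_0$ with
\[
\|P_{\omega(\Omega)}\eta_\Omega\|>\sqrt N\phi .
\]
Suppose that $\Omega$ and $\Omega'$ both recover $x$ and that \eqref{eq:up} holds. By \eqref{eq:diff}, the vector $z=\eta_\Omega-\eta_{\Omega'}$ satisfies $\Pi z=0$, so $\|\Pi z_B\|=\|\Pi z_{B^c}\|\le\phi$. Hence $\|z\|\le3\phi/\varepsilon\le\sqrt N\phi$. This forces $\omega(\Omega)\in\Omega'$, which has probability $\rho$ given $\Omega$. We obtain $\alpha^2\le\alpha\rho+1/N$, and the claim follows.

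\medskip\noindent\textbf{Flat Signals}

We now show that $x$ is rarely both flat and nondegenerate. Call an index $i$ \emph{curved} if $\psi_i$ is not affine on any neighborhood of $\ip{a_i}{v}$. Let $\widetilde G$ be the seminorm of the filters $Pa_i$ with $i$ curved. It depends only on $v$, so Lemma~\ref{lem:key} applies to it conditionally on $v$.

Set $x'=v+Pw'$. Except with probability $2\delta+2/N$, the inequality in \eqref{eq:key} holds for both $G$ and $\widetilde G$, and $\|w-w'\|\le N$. On this event, suppose that $x$ and $x'$ are both flat, with subgradients $\eta$ and $\eta'$. Let
\[
D=\cR(x)+\cR(x')-2\cR\big(\tfrac{x+x'}2\big).
\]
The subgradient inequality gives
\[
D\le\tfrac12\ip{\eta-\eta'}{P(w-w')}\le N^2\phi .
\]
On the other hand, each function $\psi_i-\frac{\beta_i}2|\cdot|$ is convex, and $\ip{a_i}{x}=\ip{a_i}{w}$ when $a_i\perp\cV$. Therefore,
\[
D\ge\tfrac12\Delta_G(w,w')\ge\tfrac12N^3\phi .
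\]
It follows that $\phi=0$ and $D=0$. Every $\psi_i$ is then affine between $\ip{a_i}{x}$ and $\ip{a_i}{x'}$.

For a curved index, the numbers $\ip{Pa_i}{w}$ and $\ip{Pa_i}{w'}$ thus cannot have strictly opposite signs. Hence $\Delta_{\widetilde G}(w,w')=0$. By \eqref{eq:key}, the filters of $\widetilde G_S$ are supported on at most $d$ sites, and by \eqref{eq:taps} they are zero.

Now consider any index $i$ with $Pa_i\ne0$.
\begin{itemize}
\item If $Pa_i$ vanishes on $S$, then $i$ is not curved, and $\ip{a_i}{x}=\ip{a_i}{v}$.
\item Otherwise, almost surely, $\ip{a_i}{x}$ differs from $\ip{a_i}{x'}$ and from the countably many endpoints of the maximal intervals of positive length on which $\psi_i$ is affine.
\end{itemize}
In both cases, $\psi_i$ is affine near $\ip{a_i}{x}$. Thus $x$ is degenerate.

We have shown that $x$ and $x'$ are both flat and nondegenerate with probability at most $2\delta+2/N$. They are independent and identically distributed given $(U,v)$. By Jensen's inequality, $x$ is flat and nondegenerate with probability at most $(2\delta+2/N)^{1/2}\le\varepsilon/2$.

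\medskip\noindent\textbf{End of the Proof}

A degenerate signal is recovered only if $\ker H_\Omega=\{0\}$, which has probability at most $\rho$. The total probability of recovery is therefore at most $\rho+N^{-1/2}+\varepsilon/2\le\rho+\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

\textbf{Preliminaries}

The bound is trivial for $\kappa<8$, so let $\kappa\ge8$. After discarding zero filters and merging parallel ones, we may assume that the filters are nonzero and pairwise linearly independent. Call $S$ \emph{generic} if the same is true of their restrictions, as linear forms, to $\cT_S$.

For any integer $L\ge1$, the set $S$ can be realized as a union of $L$ independent sets of the same kind, each with parameter at least $p/L$. Take $L=2$ and a plane spanned by two filters. By \eqref{eq:miss}, except with probability $e^{-\kappa/2}$, the part of the plane orthogonal to $\cT_{S_1}$ is at most a line. Except with the same probability, this line is not orthogonal to $\cT_{S_2}$. A union bound shows that $S$ fails to be generic with probability at most $Q^2e^{-\kappa/2}\le e^{-3\kappa/10}$.

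Call $S$ \emph{successful} if it is generic and almost every signal of $\cT_S$ is recovered. We may assume that a successful set exists.

\medskip\noindent\textbf{Reduction to a Polynomial}

Fix $h\in\ker H\setminus\{0\}$ and a successful $S$. For almost every $x\in\cT_S$, each $\psi_i$ is differentiable at $\ip{a_i}{x}$ and Lipschitz near it. Optimality along $h$ gives
\begin{equation}\label{eq:F}
F(x)=\sum_i\ip{a_i}{h}\,\psi_i'(\ip{a_i}{x})=0\quad\text{for almost every }x\in\cT_S .
\end{equation}

Fix $i$ with $\ip{a_i}{h}\ne0$, and $t\in\R$. For each $j\ne i$, choose $u_j\in\cT_S$ with $\ip{a_j}{u_j}=0$ and $\ip{a_i}{u_j}=t$. Taking finite differences of \eqref{eq:F} along all the $u_j$ removes every term but the $i$th. Hence the difference of $\psi_i'$ of order $Q-1$ and step $t$ vanishes almost everywhere.

With a suitable $t$, this identity expresses $\psi_i'$ near an exceptional point through its values near points where $\psi_i$ is Lipschitz. So $\psi'_i$ is locally essentially bounded on $\R$. Dividing by $t^{Q-1}$ and letting $t\to0$ in the sense of distributions shows that $\psi_i'$ agrees almost everywhere with a polynomial.

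We may therefore regard $F$ as a polynomial on $\R^N$. It does not depend on $S$, and it vanishes on $\cT_S$ for every successful $S$. It is not zero, since otherwise $\cR$ would be locally constant along $h$ at almost every $x\in\cT_S$, contrary to uniqueness. Choose a nonzero homogeneous component
\[
F_0(x)=\sum_{i=1}^Q\alpha_i\ip{a_i}{x}^q .
\]
It also vanishes on $\cT_S$ for every successful $S$.

\medskip\noindent\textbf{Probability of Vanishing}

Write $S=S_1\cup\dots\cup S_L$ with $L=\lfloor\kappa\rfloor$. Starting from $f=F_0$, examine these sets in order. If $\cT_{S_l}$ contains a direction $u$ with $\partial_uf\ne0$, replace $f$ by $\partial_u^nf$, where $n\ge1$ is the largest order for which the result is nonzero. Call step $l$ \emph{favorable} if such a replacement occurs or if $f$ is already constant.

For nonconstant $f$, the directions with $\partial_uf=0$ lie in a hyperplane. By \eqref{eq:miss}, each step is thus favorable with conditional probability at least $1-1/e$. By Hoeffding's inequality, at least $L/2$ steps are favorable, except with probability $e^{-L/30}$.

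Suppose that $r$ replacements occur, with directions $u_1,\dots,u_r$ and orders $n_1,\dots,n_r$. Choose a point $z$ at which the final polynomial is nonzero. By the maximality of the orders, the lexicographically leading monomial of
\[
(t_1,\dots,t_r)\mapsto F_0\Big(z+\sum_lt_lu_l\Big)
\]
is $t_1^{n_1}\cdots t_r^{n_r}$. Differentiate this polynomial once in each variable of a subset of size $\lfloor r/2\rfloor$. Different subsets give different leading monomials, so the results are linearly independent. They all lie in the span of the $Q$ polynomials $\ip{a_i}{z+\sum_lt_lu_l}^{q-\lfloor r/2\rfloor}$. Hence
\[
2^{\lfloor r/2\rfloor}\le\binom r{\lfloor r/2\rfloor}\le Q,\qquad\text{so that}\qquad r\le2\log_2Q+1<L/2 .
\]

If at least $L/2$ steps are favorable, the final polynomial is therefore a nonzero constant. It is a derivative of $F_0$ along directions of $\cT_S$, so $F_0$ does not vanish on $\cT_S$. The probability in the theorem is at most $e^{-3\kappa/10}+e^{-(\kappa-1)/30}\le3e^{-\kappa/30}$. \qed

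\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\textbf{Preliminaries}

The hypotheses force $N$ to be large. We work on the event that \eqref{eq:rip} holds for $\xi_1,\dots,\xi_d$ with $t=\lfloor d/(C_0\log^4N)\rfloor\ge1$. The projector $P$ and the spaces $\cT_S$ now refer to the new $\cV$.

\medskip\noindent\textbf{Risk of the Composite Denoiser}

Let $\lambda=6\sqrt{\log N}$, let $S$ be the support of the true innovation, and let $h$ be the error on the innovation. The error on the signal is $(I-P)g+Ph$, and $\E\|(I-P)g\|^2\le2d$.

Except with probability $2N^{-7/2}$, we have $\|Pg\|_\infty\le\lambda/2$. Comparing the optimal cost with that of the true innovation then gives
\[
\|Ph\|^2\le3\lambda\|h_S\|_1-\lambda\|h_{S^c}\|_1 .
\]
In particular, $\|h\|_1\le4\sqrt{2K}\|h\|$. By \eqref{eq:rip2} and the hypotheses,
\[
\|(I-P)h\|^2\le\frac{2d}N\|\Phi h\|^2\le\frac{16d}N\Big(1+\frac{32K}t\Big)\|h\|^2\le\frac12\|h\|^2 .
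\]
Thus $\|h\|\le\sqrt2\|Ph\|$, and $\|Ph\|^2\le36\lambda^2K$.

In all cases, optimality bounds each entry of the residual $Pg-Ph$ by $\lambda$, so $\|Ph\|\le\|g\|+\lambda\sqrt N$. The exceptional event contributes $O(1)$ to the risk. This proves the first item.

\medskip\noindent\textbf{Every Filter Sees a Typical Signal}

Let $\tau=1/(4N)$ and let $a$ be a unit vector. Suppose that at most $t$ of its entries have modulus at least $\tau$. Then $a$ is within $1/(4\sqrt N)$ of a $t$-sparse vector of norm at least $3/4$. By \eqref{eq:rip},
\[
\|(I-P)a\|\ge\max_l|\widehat a(\xi_l)|\ge\frac3{4\sqrt{2N}}-\frac1{4\sqrt N}\ge\tau .
\]
Otherwise, a random knot set misses all these entries with probability at most $e^{-pt}\le N^{-4}$.

From now on, draw $S$ conditionally on $|S|\le2K$, an event of probability at least $1/2$. Let $\sigma_S(a)$ be the norm of the projection of $a$ onto $\cT_S$. In both cases,
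\begin{equation}\label{eq:see}
\Prob(\sigma_S(a)<\tau)\le N^{-3}.
\end{equation}

\medskip\noindent\textbf{A Bound on the Total Slope}

Up to an affine function, a convex potential is a nonnegative mixture of the hinges $(\pm\,\cdot-\theta)_+$ with $\theta\ge0$. We can therefore write
\[
\cR(x)=\text{affine}+\int(\ip ax-\theta)_+\,\mathrm d\mu(a,\theta),
\]
where $\mu\ge0$ is locally finite, $a$ ranges over finitely many unit vectors, and $\theta\ge0$. Up to a fixed vector, each subgradient at a point $z$ equals $\int\chi a\,\mathrm d\mu$. Here $0\le\chi\le1$, with $\chi=1$ if $\ip az>\theta$ and $\chi=0$ if $\ip az<\theta$.

The denoiser $u$ is the proximal map of $\cR$. It is nonexpansive, and $\eta(y)=y-u(y)$ lies in $\partial\cR(u(y))$. We may assume that its worst-case risk is at most $N$. Then, for $x\in\cX$,
\[
\|\eta(x)\|\le\E\|u(x+g)-x\|+\E\|g\|\le2\sqrt N .
\]
Set $r=5\sqrt N$. Every hinge makes a nonnegative contribution to $\ip{\eta(x)-\eta(-x)}{u(x)-u(-x)}$. A hinge with $\ip ax>\theta+2r$ contributes at least $\ip ax$. Since $\cX$ is symmetric, we obtain
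\begin{equation}\label{eq:slope}
\int\ip ax\,\mathbf 1\{\ip ax>\theta+2r\}\,\mathrm d\mu\le4\sqrt N\cdot2N^5=8N^{11/2}\qquad(x\in\cX).
\end{equation}

\medskip\noindent\textbf{A Signal with Few Hinges Nearby}

Given $S$, draw $x$ uniformly from the ball of radius $N^5/2$ in $\cT_S$. Both $x$ and $2x$ are in $\cX$. Fix a hinge $(a,\theta)$ and set
\[
Z=\ip ax,\qquad Y=2Z\,\mathbf 1\{2Z>\theta+2r\}.
\]

Fix $S$ with $\sigma_S(a)\ge\sigma$, and suppose that $W=N^{9/2}\sigma/20$ is at least $10r$. The one-dimensional marginals of a unit ball of dimension at most $N$ have density at most $\sqrt N$. So the density $f$ of $Z$ is even, nonincreasing on $[0,\infty)$, and at most $1/(10W)$.
\begin{itemize}
\item If $\theta\le W$, then $\E[Y\mid S]\ge2W\,\Prob(Z>W\mid S)\ge0.8W$, while $\Prob(|Z-\theta|\le r\mid S)\le r/(5W)$.
\item If $\theta>W$, integration over $[\theta/2+r,\theta-r]$ gives $\E[Y\mid S]\ge0.3\,\theta^2f(\theta-r)$, while $\Prob(|Z-\theta|\le r\mid S)\le2rf(\theta-r)$.
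\end{itemize}
In both cases,
\begin{equation}\label{eq:window}
\Prob(|Z-\theta|\le r\mid S)\le\frac{7r}{W^2}\,\E[Y\mid S].
\end{equation}

We use two levels: $\sigma_1=\tau$, for which $W_1=N^{7/2}/80$, and $\sigma_2=\tau/(20\sqrt N)$, for which $W_2=N^3/1600$. When $\sigma_S(a)\ge\sigma_2$, we apply \eqref{eq:window} with $W_2$.

By \eqref{eq:see}, the remaining sets $S$ have probability at most $N^{-3}$. For them $|Z|\le W_1/2$, so $|Z-\theta|\le r$ is possible only if $\theta\le W_1$. For such $\theta$, the first item above and \eqref{eq:see} give $\E Y\ge W_1/2$. Every hinge thus satisfies
\[
\Prob(|Z-\theta|\le r)\le\Big(\frac{7r}{W_2^2}+\frac2{N^3W_1}\Big)\E Y\le CN^{-11/2}\,\E Y .
\]
Integrating against $\mu$ and applying \eqref{eq:slope} to $2x$, we find a signal $x\in\cX$ with
\[
\mu\{(a,\theta):|\ip ax-\theta|\le r\}\le C .
\]

\medskip\noindent\textbf{Risk at This Signal}

Let $\mathcal E$ be the event $\|g\|\le3\sqrt N$. On $\mathcal E$, both $u(x+g)$ and $u(x)$ are within $r$ of $x$. The subgradients at these two points differ only through the hinges just counted, so $\|\eta(x+g)-\eta(x)\|\le C$. The error of the denoiser is $g-\eta(x+g)$, and $\mathcal E$ is symmetric. Therefore,
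\[
\big(\E\|u(x+g)-x\|^2\big)^{1/2}
\ge\big(\E[\|g-\eta(x)\|^2\mathbf 1_{\mathcal E}]\big)^{1/2}-C
\ge\big(\E[\|g\|^2\mathbf 1_{\mathcal E}]\big)^{1/2}-C
\ge\sqrt{N-1}-C .
\]
Squaring proves the second item. \qed

\end{document}
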